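# Optimal Consensus with Any Odd Number of Memory Taps on a Given Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents can average faster by reusing their own past states (node memory) and their past differences with neighbours (state deviation memory). This paper determines the best convergence rate with $M$ taps of both kinds, for every odd $M$. The gains are constant real numbers of either sign, common to all agents. The network is connected and undirected, and its nonzero Laplacian eigenvalues lie in a known finite union of points and closed intervals, for example the spectrum itself. There are three results. (i) For odd $M$, the optimal rate is the minimum of finitely many conformal invariants, indexed by rooted trees whose edges are labelled by spectral gaps. If the spectral set is disconnected, all optimal schemes are identified. (ii) On a disconnected spectral set and for odd $M\ge3$, the two memories together are strictly faster than either alone. (iii) For even $M\ge2$ the exact optimum is left open, but the optimal $(M-1)$-tap rate is within a factor $1+6/M$ of it, uniformly over networks.

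## I. Introduction

In average consensus, agents compute the mean of their initial states by repeated exchanges with their neighbours. The number of exchanges is governed by the convergence rate, so much work has gone into optimizing it.

Xiao and Boyd [1] optimized the edge weights of a memoryless protocol. Other authors let the gain vary with time. This gives finite-time consensus when the spectrum is known [2], and it can exploit gaps in a partly known spectrum [3]. It also requires the agents to follow a common schedule.

With constant gains, acceleration comes from memory. One tap of node memory gives the heavy-ball iteration [4], [5]. Sarlette [6] proved that further node taps do not help if only an interval containing the spectrum is known, and found numerically that they can help when the spectrum has a gap. Yi, Chai and Zhang [7] solved the node memory problem on a given network for $M\le2$ and raised the case $M\ge3$. Pasolini et al. [8] found the optimal rate with one tap of state deviation memory. Arjevani et al. [9] proved, for every memory length, a lower bound that depends only on the extreme eigenvalues.

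Dai, Yi and Chai [10] combined the two memories in one protocol and posed the problem of minimizing its rate on a given network. They solved it for $M=1$, and they solved the worst-case version over an interval for all $M$. In both cases state deviation memory is useless. On stars, however, they found a two-tap scheme that benefits from it. Two questions therefore remain. What is the best scheme with long memory on an arbitrary network? When does combining the memories help?

This paper answers both for odd $M$, with common constant gains of either sign.

(i) For $M=2q-1$ and any connected undirected network with at least two distinct nonzero eigenvalues, the optimal rate is
$$\min_T\frac{\sqrt{\kappa_T}-1}{\sqrt{\kappa_T}+1}.$$
Here $T$ runs over finitely many labelled trees with $q$ vertices, and $\kappa_T$ is a cross-ratio determined by $T$. Each optimal scheme is the heavy-ball map composed with a rational function of degree $q$. The result also covers unions of intervals, and has a version that counts the roots of the consensus mode.

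(ii) On all these networks, combining the memories is strictly better than using either alone, for every odd $M\ge3$.

(iii) For even $M\ge 2$, the optimum is determined up to a factor $1+6/M$. The order $1/M$ of this loss is attained on stars.

Several ideas come from earlier work. The use of conformal maps and the Schwarz lemma for gain uncertainty follows Khargonekar and Tannenbaum [11]. Bergweiler and Eremenko [12] applied covering surfaces to stabilization with unrestricted controller order. The functions built below have only real critical points, and Eremenko and Gabrielov [13] described such functions through their decomposition into half-planes. Critical points of rational functions are also used in [14] for fixed-order stabilization of one particular plant. The main new step here is Lemma 5, which shows that a scheme with $2q-1$ taps reaches at most $2q$ half-planes of the covering surface.

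Section II states the problem. Section III solves it for odd $M$. Section IV treats even $M$ and two special cases. Section V gives examples, and Section VI concludes.

## II. Problem Statement

### A. Networks and spectral sets

Consider a connected undirected network of $N$ agents with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

The designer knows a *spectral set* $K\subset(0,\infty)$ containing $\lambda_2,\dots,\lambda_N$. It is a union of $n+1$ disjoint compact intervals, any of which may be a point. A given network corresponds to $K=\{\lambda_2,\dots,\lambda_N\}$, and the worst case of [10] to $n=0$.

Put $\alpha=\min K$ and $\beta=\max K$. Assume $\alpha<\beta$, since otherwise one memoryless step gives consensus. Write $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$, $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$, and
$$E_r=\{z:|z|>r\}\cup\{\infty\}.$$

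### B. The protocol

The agents obey $x_i(k+1)=x_i(k)+u_i(k)$, with the protocol of [10]:
$$u_i(k)=\sum_{m=0}^M\varepsilon_m\sum_j a_{ij}\big(x_j(k-m)-x_i(k-m)\big)+\sum_{m=0}^M\theta_mx_i(k-m).\tag{1}$$
The initial history is $x_i(-M)=\dots=x_i(0)$.

An *$M$-tap scheme* is a choice of real $\varepsilon_m,\theta_m$ with $\sum_m\theta_m=0$. This condition preserves the average. A scheme uses *only node memory* if $\varepsilon_1=\dots=\varepsilon_M=0$, and *only state deviation memory* if all $\theta_m$ vanish.

In [10] the $\varepsilon_m$ are introduced as nonnegative. No sign is imposed here. The lower bounds below remain valid under that restriction, but the optimal schemes may violate it.

### C. Convergence rate

The mode with Laplacian eigenvalue $\lambda$ has characteristic polynomial $p(z,\lambda)=A(z)+\lambda B(z)$, where
$$A(z)=z^{M+1}-z^M-\sum_{m=0}^M\theta_mz^{M-m},\qquad B(z)=\sum_{m=0}^M\varepsilon_mz^{M-m}.\tag{2}$$
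Thus $M$-tap schemes correspond exactly to pairs of real polynomials with $A$ monic of degree $M+1$, $A(1)=0$ and $\deg B\le M$.

**Definition 1.** The *rate* of a scheme is the largest modulus of a root of $p(z,\lambda)$ over $\lambda\in K$. The *full rate* also counts the roots of $A(z)/(z-1)$. Their infima over $M$-tap schemes are $r_M^*$ and $\hat r_M^*$.

The rate is the criterion of [10], and a rate below one gives average consensus. The full rate is the criterion of [7]. Its extra roots are not excited by the prescribed initial history, but they can be excited by errors. Both optima are nonincreasing in $M$, because $A$ and $B$ may be multiplied by $z$.

**Lemma 1.** Suppose a scheme has rate or full rate $r<1$. Then $r>0$, and $f=-A/B$ is a real rational function with
$$f(1)=0,\qquad f(\infty)=\infty,\qquad f(E_r)\cap K=\emptyset.$$
In the case of the full rate, $z=1$ is the only zero of $f$ in $E_r$.

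*Proof.* We have $\alpha B(1)=p(1,\alpha)\ne0$, so $f(1)=0$. The degrees give $f(\infty)=\infty$. For finite $\lambda$, every solution of $f(z)=\lambda$ is a root of $p(z,\lambda)$, which proves the statements about $E_r$. Finally, $f$ takes the values $\alpha$ and $\beta$ at different points, so $r>0$. ∎

## III. Optimal Memory Scheme with an Odd Number of Taps

This section constructs one scheme for each tree and then shows that no other scheme does better. The two criteria are treated together. Set $K'=K$ for the rate and $K'=K\cup\{0\}$ for the full rate.

### A. Tree schemes

A *gap* is a component of $\hat{\mathbb R}\setminus K'$. The *inner gaps* $I_1,\dots,I_n$ are those in $[\alpha,\beta]$, numbered from left to right. The arc $I_0=\hat{\mathbb R}\setminus[\alpha,\beta]$ contains $0$ and $\infty$. It is one gap when $K'=K$. Otherwise the point $0$ splits it into two.

**Definition 2.** A *gap tree* is a rooted tree whose edges are labelled by gaps so that

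- edges with a common vertex have different labels;
- edges at the root have inner gaps as labels.

The set of gap trees with $q$ vertices is denoted by $\mathcal T_q$ for the rate and by $\hat{\mathcal T}_q$ for the full rate.

Give each vertex of a gap tree $T$ a *tile*. This is a copy of the open upper half-plane at even depth, and of the open lower half-plane at odd depth. For every edge, join the two tiles along the gap that labels it. The result is a Riemann surface $\Omega_T$.

Next join $\Omega_T$ to its mirror image along the arc $I_0$ of the two root tiles, and call the new surface $P_T$. The arcs along which tiles have been joined are *walls*. The central wall over $I_0$ is $W_*$. Let $\Pi:P_T\to\hat{\mathbb C}\setminus K$ be the natural projection, and let $o_0,o_\infty$ be the points of $W_*$ over $0,\infty$.

**Lemma 2.** Let $T$ have $q$ vertices. There are a number $\kappa_T>1$ and a conformal bijection
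$$\Phi_T:\hat{\mathbb C}\setminus[1,\kappa_T]\to P_T$$
that takes $0$ to $o_0$, $\infty$ to $o_\infty$, and the upper half-plane onto $\Omega_T$. The function $g_T=\Pi\circ\Phi_T$ is real and rational of degree $q$. It has a simple zero at $0$ and a simple pole at $\infty$, and
$$g_T^{-1}(K)\subset[1,\kappa_T].$$
If $T\in\hat{\mathcal T}_q$, its other zeros also lie in $[1,\kappa_T]$.

*Proof.* Regard the closed tiles as closed discs on the sphere, and attach them one at a time along the closures of the gaps. Each step joins two discs along a proper boundary arc. The result is therefore a closed topological disc $\overline\Omega_T$ with interior $\Omega_T$.

Double this disc along its whole boundary to obtain a sphere. Map the first copy by $\Pi$ and the second by the complex conjugate of $\Pi$. Around a boundary point that belongs to $j$ closed tiles, $2j$ half-discs are now joined cyclically, alternately upper and lower. The map there has the form $\zeta\mapsto\zeta^j$. It is thus a branched covering of degree $q$.

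Pull back the complex structure and apply the uniformization theorem. The exchange of the two copies is an anticonformal involution with fixed points, so it is complex conjugation in a suitable coordinate $w$. In this coordinate the covering is a real rational function $g_T$, and $\Omega_T$ is a half-plane.

The side $I_0$ of the root tile becomes an arc of $\hat{\mathbb R}$ without critical points. Apply a real Möbius transformation so that the points of its closure over $\infty,0,\alpha$ are $w=\infty,0,1$. Its other endpoint is then a number $\kappa_T>1$. Since $g_T$ increases near $0$, the surface $\Omega_T$ is the upper half-plane.

Reflection across this arc gives $\Phi_T$. The remaining claims hold because $\Pi$ omits $K$ on $P_T$ and, if $T\in\hat{\mathcal T}_q$, vanishes only at $o_0$. ∎

A conformal map of $\Omega_T$ onto a half-plane is unique up to a Möbius transformation. Hence $\kappa_T$ depends only on $T$. It is the cross-ratio of the four points of the root side over $\alpha,0,\infty,\beta$.

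Define
$$\rho_T=\frac{\sqrt{\kappa_T}-1}{\sqrt{\kappa_T}+1},\qquad w_T(z)=-\frac{(z-1)(z-\rho_T^2)}{(1-\rho_T)^2z}.\tag{3}$$
The map $w_T$ is the function $-A/B$ of the heavy-ball scheme for $[1,\kappa_T]$. Write $g_T=U/V$ with $U$ monic of degree $q$ and $\deg V=q-1$. The *tree scheme* of $T$ is
$$A(z)=\big[-(1-\rho_T)^2z\big]^qU(w_T(z)),\qquad B(z)=-\big[-(1-\rho_T)^2z\big]^qV(w_T(z)).\tag{4}$$

**Lemma 3.** Formula (4) defines a $(2q-1)$-tap scheme. For every $\lambda\in K$, all roots of $p(z,\lambda)$ have modulus $\rho_T$. If $T\in\hat{\mathcal T}_q$, the full rate is also $\rho_T$.

*Proof.* The polynomial $A$ is monic of degree $2q$, and $\deg B=2q-1$. Also $A(1)=0$, because $w_T(1)=0$ and $U(0)=0$.

If $w_1,\dots,w_q$ are the roots of $U-\lambda V$, then
$$p(z,\lambda)=\prod_{j=1}^q\big[(z-1)(z-\rho_T^2)+(1-\rho_T)^2w_jz\big].\tag{5}$$
When $w_j\in[1,\kappa_T]$, its factor has the form $z^2+bz+\rho_T^2$ with $b$ real and $|b|\le2\rho_T$. Both roots then have modulus $\rho_T$. When $w_j=0$, the roots are $1$ and $\rho_T^2$. Now apply Lemma 2. ∎

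The Joukowski map $w_T$ takes $E_{\rho_T}$ conformally onto $\hat{\mathbb C}\setminus[1,\kappa_T]$. Therefore
$$\phi_T=\Phi_T\circ w_T:E_{\rho_T}\to P_T\tag{6}$$
is a conformal bijection with $\phi_T(1)=o_0$ and $\phi_T(\infty)=o_\infty$.

### B. Optimality

**Lemma 4** (Schwarz lemma). Let $0<r,\rho<1$, and let $\psi:E_r\to E_\rho$ be holomorphic and fix $1$ and $\infty$. Then $\rho\le r$, with equality only if $\psi$ is the identity.

*Proof.* The map $\zeta\mapsto\rho/\psi(r/\zeta)$ takes the unit disc into itself, fixes $0$, and sends $r$ to $\rho$. ∎

**Lemma 5.** Suppose an $M$-tap scheme has rate, or full rate, $r<1$. Then there are a gap tree $T$ for that criterion, with
$$2|T|-1\le M+1,$$
and a holomorphic map $F:E_r\to P_T$ such that $\Pi\circ F=f$, $F(1)=o_0$ and $F(\infty)=o_\infty$.

*Proof.* Let $T_\infty$ be the maximal gap tree, which may be infinite, and put $X=P_{T_\infty}$. Every $P_T$ is a subdomain of $X$. The walls of $X$ are the components of $\Pi^{-1}(\hat{\mathbb R})$. Each wall separates $X$ into two connected sides.

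*Step 1: lifting.* If $K'=K$, every tile has exactly one neighbour across every gap. So $\Pi:X\to\hat{\mathbb C}\setminus K$ is a covering. Since $E_r$ is simply connected, Lemma 1 gives a lift $F:E_r\to X$ with $F(1)=o_0$.

If $K'=K\cup\{0\}$, then $\Pi:X\setminus\{o_0\}\to\hat{\mathbb C}\setminus K'$ is a covering for the same reason. Define $F$ near $1$ using the local inverse of $\Pi$ at $o_0$. A small circle around $1$ generates the fundamental group of $E_r\setminus\{1\}$, and its image under $f$ has a closed lift. Hence $F$ again extends to $E_r$.

The connected arc $E_r\cap\hat{\mathbb R}$ contains $1$ and $\infty$, and $f$ maps it into $\hat{\mathbb R}$. So $F$ maps it into $W_*$, and $F(\infty)=o_\infty$.

Let $\sigma$ be the mirror symmetry of $X$ across $W_*$. The identity $F(\bar z)=\sigma F(z)$ holds near $1$, and therefore on all of $E_r$.

*Step 2: a circle has at most $2M+2$ points mapped into walls.* Fix $t>r$ and let $C_t=\{|z|=t\}$. If $z\in C_t$ and $F(z)$ lies on a wall, then $A(z)\overline{B(z)}$ is real. Thus $z$ is a root of
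$$Q(z)=z^{M+1}\big[A(z)B(t^2/z)-A(t^2/z)B(z)\big],$$
a polynomial of degree at most $2M+2$.

If $Q$ vanished identically, we would have $f(z)=f(t^2/z)$. Then $f$ would omit $K$ on the whole sphere, which is impossible for a nonconstant rational function.

*Step 3: each wall met by $F(E_t)$ accounts for two of these points.* Let $H$ be either side of such a wall. Since $F(E_t)$ is open, it meets $H$.

Suppose that $F(C_t)$ misses $H$. Then
$$F(\overline{E_t})\cap H=F(E_t)\cap H$$
is nonempty, open and closed in $H$, so it equals $H$. But $H$ contains a tile, whose projection accumulates at $K$. This is a contradiction, because $f(\overline{E_t})$ is compact and disjoint from $K$.

Hence $F(C_t)$ visits both sides of the wall. A circle with one point removed is connected, so at least two points of $C_t$ are mapped into the wall.

*Step 4: counting.* By Steps 2 and 3, $F(E_t)$ meets at most $M+1$ walls. Letting $t$ decrease to $r$ gives the same bound for $F(E_r)$.

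This image is open, connected and invariant under $\sigma$, and it contains $o_0$. The walls it meets are therefore $W_*$, the walls belonging to the edges of some gap tree $T$, and their mirror images. There are $2|T|-1$ of them, and $F(E_r)\subset P_T$. ∎

**Theorem 1.** Let $K$ be a disconnected spectral set and let $M=2q-1$. Then
$$r_M^*=\min_{T\in\mathcal T_q}\frac{\sqrt{\kappa_T}-1}{\sqrt{\kappa_T}+1},\qquad \hat r_M^*=\min_{T\in\hat{\mathcal T}_q}\frac{\sqrt{\kappa_T}-1}{\sqrt{\kappa_T}+1}.\tag{7}$$
For each criterion, the optimal schemes are exactly the schemes (4) of the minimizing trees.

*Proof.* By Lemma 3, the right-hand sides are attained and are less than one.

If $T$ is a proper rooted subtree of $T'$, Lemma 4 applied to $\phi_{T'}^{-1}\circ\phi_T$ gives $\rho_{T'}\le\rho_T$. Equality would force $P_T=P_{T'}$. Hence
$$\rho_{T'}<\rho_T.\tag{8}$$
Since $n\ge1$, every finite gap tree can be enlarged by one vertex.

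Now take any $M$-tap scheme whose rate, or full rate, is $r<1$. Lemma 5 supplies a tree $T$ with $2|T|-1\le2q$. The left side is odd, so $|T|\le q$. Lemma 4 applied to $\phi_T^{-1}\circ F$ gives $r\ge\rho_T$. Together with (8), this proves (7).

If the scheme is optimal, then (8) forces $|T|=q$, the tree is minimizing, and $r=\rho_T$. The equality case of Lemma 4 gives $F=\phi_T$, so $f=g_T\circ w_T$. This function has degree $2q=M+1$. Therefore $A$ and $B$ have no common factor and are given by (4). ∎

**Corollary 1.** Let $K$ be disconnected and $M$ odd. For either criterion, write $r$ for the optimal value with $M$ taps.

(i) The optimal value with $M+2$ taps is strictly smaller than $r$.

(ii) Every optimal scheme has $\varepsilon_M=0$, $\varepsilon_{M-1}\ne0$ and $\theta_M=-r^{M+1}$.

(iii) If $M\ge3$, the best $M$-tap scheme with only node memory has a value strictly larger than $r$. The same holds for only state deviation memory.

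*Proof.* Part (i) follows from (8). By (4), $B$ has a simple zero at $0$. By (5), $A(0)=\rho_T^{2q}$. Comparing with (2) gives (ii).

The schemes with value at most one form a compact set, because the monic polynomials $p(\cdot,\alpha)$ and $p(\cdot,\beta)$ have bounded roots and determine the scheme. The value is continuous, and each restricted class is closed and contains the zero scheme, whose value is one. So each class has a best scheme. By (ii), that scheme is not optimal overall. ∎

**Remark 1.** The one-vertex tree has $g_T(w)=\alpha w$ and $\kappa_T=\beta/\alpha$. This gives Theorem 1 of [10]. If $K$ is an interval, there is no other tree, and Lemmas 4 and 5 give Theorem 2 of [10]. The finding there that $\varepsilon_1=0$ for $M=1$ is the first case of Corollary 1(ii): it is the *last* state deviation tap that is useless.

**Remark 2.** Each vertex of a tree in $\mathcal T_q$ has $n$ possible children, so $|\mathcal T_q|=\frac1q\binom{nq}{q-1}$. Each $\kappa_T$ is obtained from one linear Dirichlet problem, by (11) below. No continuous optimization remains, although the number of trees grows exponentially in $q$ when $n\ge2$.

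**Remark 3.** For a tree that uses $I_0$ as a label, it is not claimed that the roots of $A(z)/(z-1)$ lie in the unit disc. The second formula in (7) should be used when those roots matter. Tree schemes also have multiple roots, which are sensitive to errors in the eigenvalues. Theorem 1 covers such errors if each eigenvalue is replaced by an interval.

## IV. An Even Number of Taps and Two Special Cases

For even $M$, the optimum lies between two consecutive values of (7). This section shows that they are close, by removing a suitable leaf from an optimal tree.

The harmonic measure of a boundary arc is the bounded harmonic function equal to $1$ on that arc and $0$ on the rest of the boundary. Finitely many boundary points may be ignored in the maximum principle for bounded functions.

**Lemma 6.** Let $R$ be the region between disjoint geodesics $W$ and $W'$ of the hyperbolic plane. Let $h$ be the harmonic measure of $W'$ in $R$. For $x\in R$, put $s=\sinh\operatorname{dist}(x,W)$ and $s'=\sinh\operatorname{dist}(x,W')$. Then
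$$h(x)\le\frac4\pi\,\frac{s}{s+s'}.$$

*Proof.* Use the upper half-plane model. If the geodesics share an endpoint, take them to be the vertical lines through $0$ and $D$. At $x=\tau+iy$ we have $s=\tau/y$ and $s'=(D-\tau)/y$. The maximum principle gives $h\le\tau/D=s/(s+s')$.

Otherwise take them to be the semicircles of radii $1$ and $e^D$ about $0$. At $x=e^{\tau+iy}$,
$$s=\frac{\sinh\tau}{\sin y},\qquad s'=\frac{\sinh(D-\tau)}{\sin y},\qquad h=\frac4\pi\sum_{j\text{ odd}}\frac{\sin jy}{j}\,\frac{\sinh j\tau}{\sinh jD}.$$
For $y<c\le\pi/2$, the maximum principle gives $h(\tau,y)\le h(\tau,2c-y)$. By this and symmetry, $h$ is largest at $y=\pi/2$. There the series alternates with decreasing terms, so
$$h\le\frac4\pi\,\frac{\sinh\tau}{\sinh D}.$$
Finally, $\sinh D\ge\sinh\tau+\sinh(D-\tau)$. ∎

Let $h_T$ be the harmonic measure in $\Omega_T$ of the side $I_0$ of the root tile. A *leaf* is a non-root vertex without children. For a leaf $v$, let $d_v$ be its depth, and let $\nu_v$ be the harmonic measure of the part of $\partial\Omega_T$ that belongs to its tile.

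**Lemma 7.** On the wall joining a leaf $v$ to its parent,
$$\nu_v\ge\frac12,\qquad h_T\le\frac{4}{\pi d_v}.$$

*Proof.* Consider the domain formed by the two tiles and this wall. By symmetry, the boundary part belonging to $v$ has harmonic measure $1/2$ on the wall. Enlarging the domain to $\Omega_T$ gives the first inequality.

Write $d=d_v$. The second inequality is trivial for $d=1$, so let $d\ge2$. If $K'$ has only two points, then $\log\frac{\lambda-\alpha}{\lambda-\beta}$ maps $\Omega_T$ onto a strip made of $d+1$ equal strips. In that case $h_T=1/(d+1)$ on the wall.

Otherwise the universal cover of $\hat{\mathbb C}\setminus K'$ is the hyperbolic plane. It is built from tiles joined across all gaps in the pattern of a tree, and it contains $\Omega_T$. Complex conjugation lifts to a reflection fixing any chosen wall. The walls of this cover are therefore disjoint geodesics, and reflection in one of them permutes tiles and walls.

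We use three facts about the hyperboloid model [15, Ch. 3]. Let $\mathbf n$ be the unit normal of an oriented geodesic.

- The number $\langle x,\mathbf n\rangle$ is the hyperbolic sine of the signed distance from $x$ to the geodesic.
- Reflection in the geodesic is $y\mapsto y-2\langle y,\mathbf n\rangle\mathbf n$.
- If the positive half-planes of $\mathbf n$ and $\mathbf n'$ are nested, then $\langle\mathbf n,\mathbf n'\rangle\ge1$.

Let $W_0,\dots,W_{d-1}$ be the walls crossed from $v$ to the root. Orient their normals $\mathbf n_j$ towards $v$. Fix $x\in W_0$ and put $s_j=\langle x,\mathbf n_j\rangle\ge0$, so that $s_0=0$.

For $1\le j\le d-2$, reflect $W_{j+1}$ in $W_j$. Its normal becomes
$$\mathbf n'=\mathbf n_{j+1}-2\langle\mathbf n_{j+1},\mathbf n_j\rangle\mathbf n_j.$$
This is the inward normal of a wall of the tile between $W_{j-1}$ and $W_j$. If that wall is $W_{j-1}$, then $\langle x,\mathbf n'\rangle=-s_{j-1}$. Otherwise $x$ lies on the same side of it as the tile, and $\langle x,\mathbf n'\rangle>0$. In both cases
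$$s_{j+1}\ge2s_j-s_{j-1}.$$
The sequence is convex, so $s_{d-1}\ge(d-1)s_1$.

Let $W_{-1}$ be the reflection of $W_1$ in $W_0$. It is a side of the leaf tile that is not joined in $\Omega_T$, and $\sinh\operatorname{dist}(x,W_{-1})=s_1$. The part of $\Omega_T$ on the leaf's side of $W_{d-1}$ lies between $W_{-1}$ and $W_{d-1}$. On its boundary, $h_T\le1$ along $W_{d-1}$ and $h_T=0$ elsewhere. The maximum principle and Lemma 6 give
$$h_T(x)\le\frac4\pi\,\frac{s_1}{s_1+s_{d-1}}\le\frac4{\pi d}.\qquad∎$$

**Theorem 2.** For every spectral set and every even $M\ge2$,
$$\operatorname{artanh}r_{M-1}^*\le\Big(1+\frac{16}{\pi M}\Big)\operatorname{artanh}r_{M+1}^*.\tag{9}$$
Consequently,
$$r_{M+1}^*\le r_M^*\le r_{M-1}^*\le\Big(1+\frac6M\Big)r_{M+1}^*.\tag{10}$$
The same inequalities hold for the full rate.

*Proof.* If $K$ is an interval, the three values coincide by Remark 1. Otherwise put $q=M/2+1$ and let $T$ be an optimal tree with $q$ vertices.

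For a function $u$ that is harmonic on the root tile and vanishes on $I_0$, define the flux
$$\mathcal F(u)=\pi\int_{-\infty}^0\partial_yu(\lambda+iy)\big|_{y=0}\,d\lambda.$$
It is linear, nonnegative on nonnegative functions, and unchanged by a conformal change of coordinate. In the coordinate of Lemma 2, $1-h_T=\frac1\pi\arg\frac{w-\kappa_T}{w-1}$. Hence
$$\mathcal F(1-h_T)=\int_{-\infty}^0\Big(\frac1{1-w}-\frac1{\kappa_T-w}\Big)dw=\ln\kappa_T.\tag{11}$$

Remove a leaf $v$. On $\Omega_{T-v}$, the function $h_T-h_{T-v}$ has boundary value $h_T$ on the wall of $v$ and zero elsewhere. Lemma 7 and the maximum principle give
$$h_T-h_{T-v}\le\frac8{\pi d_v}\,\nu_v.$$
Apply $\mathcal F$, multiply by $d_v$, and sum over the leaves. Since $\sum_v\nu_v\le1-h_T$,
$$\sum_vd_v\,(\ln\kappa_{T-v}-\ln\kappa_T)\le\frac8\pi\ln\kappa_T.$$

Every edge lies on a path from the root to a leaf, so $\sum_vd_v\ge q-1=M/2$. Some leaf therefore satisfies
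$$\ln\kappa_{T-v}\le\Big(1+\frac{16}{\pi M}\Big)\ln\kappa_T.$$
Since $\ln\kappa_T=4\operatorname{artanh}\rho_T$, this proves (9). Inequality (10) follows from monotonicity in $M$ and from $\tanh(cx)\le c\tanh x$ for $c\ge1$, $x\ge0$. ∎

For three taps, the minimum in (7) has a closed form.

**Corollary 2.** Let $K$ be disconnected. For an inner gap $(a,b)$, put
$$u_\alpha=\sqrt{\frac{a-\alpha}{b-\alpha}},\qquad u_0=\sqrt{\frac ab},\qquad u_\beta=\sqrt{\frac{\beta-a}{\beta-b}},$$
$$\kappa(a,b)=\frac{(1-u_\alpha)(u_\beta-u_0)}{(u_0-u_\alpha)(u_\beta-1)},\tag{12}$$
taking the limit $u_\beta\to\infty$ if $b=\beta$. If $\kappa$ is the least of these numbers, then
$$r_3^*=\hat r_3^*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* For either criterion, a two-vertex tree is a choice of inner gap. The function $u=\sqrt{(\lambda-a)/(\lambda-b)}$ maps its two tiles onto adjacent quadrants that form a half-plane. The marked points of the root become $u_\alpha<u_0<1<u_\beta$. The normalized coordinate is
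$$w=\frac{(u-u_0)(u_\alpha-1)}{(u-1)(u_\alpha-u_0)},$$
and its value at $u_\beta$ is (12). ∎

**Remark 4.** Suppose $K=\{\alpha,\beta\}$, as for a star. The identity $p(1,\beta)/p(1,\alpha)=\beta/\alpha$ shows that a rate $r<1$ satisfies
$$\Big(\frac{1+r}{1-r}\Big)^{M+1}\ge\frac\beta\alpha,$$
which is the bound of [9]. The choice $p(z,\alpha)=(z-r)^{M+1}$, $p(z,\beta)=(z+r)^{M+1}$ attains it. For $M=2$ this is the star scheme of [10]. Here $\operatorname{artanh}r_{M-1}^*=(1+1/M)\operatorname{artanh}r_M^*$, so the order $1/M$ in Theorem 2 cannot be improved.

## V. Numerical Examples

**Example 1.** The unweighted cycle with six agents has $K=\{1,3,4\}$ and $r_1^*=1/3$. Formula (12) gives $\kappa(1,3)=1+\sqrt3$ and $\kappa(3,4)\approx3.705$. Hence $r_3^*\approx0.2461$. The optimal tree has
$$g_T(w)=\frac{cw\,(w-3+\sqrt3)}{w-c},\qquad c=\frac{1+\sqrt3}2.$$
By (4), the unique optimal gains are, after rounding,
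$$(\varepsilon_0,\dots,\varepsilon_3)=(0.4161,\,-0.1182,\,0.0252,\,0),$$
$$(\theta_0,\dots,\theta_3)=(0.4005,\,-0.4816,\,0.0848,\,-0.0037).$$

**Example 2.** For five taps on the same cycle, $\mathcal T_3$ has five trees. In each, the two labels share an endpoint. Let $\mu$ be a Möbius map that sends this endpoint to $\infty$ and the other two eigenvalues to $\pm1$. The equation
$$\mu(\lambda)=4y^3-3y$$
identifies $\Omega_T$ with a half-plane in $y$. Thus $\kappa_T$ is the cross-ratio of the ends of the root side and the solutions on that side for $\lambda=0$ and $\lambda=\infty$. Table I lists the results.

*Table I. The five-tap trees for the six-cycle.*

| Tree | $\mu(\lambda)$ | Root side | $\kappa_T$ |
|---|---|---|---|
| Two root edges $I_1,I_2$ | $(7-\lambda)/(3\lambda-9)$ | $(-1/2,\,1/2)$ | 2.414 |
| Path $I_1,I_0$ | $(5\lambda-17)/(\lambda-1)$ | $(1,\infty)$ | 2.525 |
| Path $I_1,I_2$ | $(7-\lambda)/(3\lambda-9)$ | $(1/2,\,1)$ | 2.715 |
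| Path $I_2,I_0$ | $(2\lambda-5)/(\lambda-4)$ | $(1,\infty)$ | 3.652 |
| Path $I_2,I_1$ | $(7-\lambda)/(3\lambda-9)$ | $(-1,\,-1/2)$ | 3.696 |

The best tree uses only inner gaps, so it is also optimal for the full rate. Therefore $r_5^*=\hat r_5^*\approx0.2168$.

**Example 3.** Sarlette [6] considered $K=[0.0122,\,0.0182]\cup\{0.9878\}$, for which $r_1^*\approx0.800$. A local search there over three node taps reached $0.756$. With both memories, (12) gives $\kappa\approx16.08$, so the global three-tap optimum is $r_3^*\approx0.601$.

## VI. Conclusion

For common constant real gains, the optimal consensus rate on a given connected undirected network has been determined for every odd number of taps. When the nonzero spectrum has at least two points, all optimal schemes come from gap trees, every two further taps give a strict improvement, and the optimum for odd $M\ge3$ needs both kinds of memory. The same results hold for finite unions of disjoint spectral intervals, and for the rate that counts the roots of the consensus mode.

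For even $M$, the optimum has been located within a factor $1+6/M$. Its exact value for a general spectrum is not obtained here, nor is a way to select the best tree in time polynomial in $M$.
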